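# Singularity Degree of Equality-Generated SDP–RLT Relaxations beyond Total Unimodularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu proved that the equality-generated SDP–RLT relaxation of a nonempty binary set $\{x\in\{0,1\}^n: Ax=b\}$ has singularity degree at most $\min\{m,n-m\}$ when $m=\operatorname{rank}(A)$ and $0<m<n$. We ask how far this bound can be improved when $A$ is integral and all its subdeterminants are at most $\Delta$ in absolute value. For $\Delta=1$, the degree is at most one. For $\Delta=2$, it can already reach $\lfloor (n-4)/5\rfloor$: it suffices to append the equation $x_1=x_2$ to a suitable totally unimodular system. For $\Delta=3$, Hu's bound is attained whenever $0<m<n/2$, and for $\Delta=9$ it is attained whenever $0<m<n$. We also show that the perfect-matching equations of a matching covered graph with $\beta$ bricks give degree at most $\max\{1,\beta-1\}$, and that this is sharp for every $\beta\ge2$. The examples for $\Delta=2$, for $\Delta=3$, and for matchings attain the Hölder exponent in Sturm's error bound.

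## 1 Introduction

The singularity degree of a feasible semidefinite program (SDP) counts the facial-reduction steps needed to restore strict feasibility. If it equals $d$, then a bounded matrix with constraint residual $\varepsilon$ lies within $O(\varepsilon^{2^{-d}})$ of the feasible set [10]. It is therefore useful to know which features of a formulation keep the degree small.

Hu [6] studied this question for the binary set
$$P(A,b):=\{x\in\{0,1\}^n\mid Ax=b\}$$
and its equality-generated SDP–RLT relaxation
$$\mathcal R(A,b):=\left\{Y=\begin{pmatrix}1&x^T\\x&X\end{pmatrix}\succeq0\ \middle|\ \operatorname{diag}(X)=x,\ Ax=b,\ AX=bx^T\right\}.$$
Here RLT stands for the Reformulation–Linearization Technique, which supplies the equations $AX=bx^T$. For $n\ge2$, the largest singularity degree over nonempty binary sets is $r=\lfloor n/2\rfloor$.

The extremal example in [6] is far from the systems that usually arise in combinatorial optimization. Its nullspace is spanned by the columns of the matrix $(i^j)_{i\le n,\,j\le r}$. The minors on rows $2,4,\dots,2r$ and on rows $1,\dots,r$ have ratio $2^{r(r+1)/2}$. Hence every integer matrix with this nullspace has a subdeterminant at least that large. One may hope for a much better bound when the subdeterminants are small.

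For an integer matrix $A$, let $\Delta(A)$ be the largest absolute value of the determinant of a square submatrix. We study the extremal problem
$$s_\Delta(n):=\max\{\operatorname{sd}(\mathcal R(A,b))\mid A\text{ is integral with }n\text{ columns},\ \Delta(A)\le\Delta,\ P(A,b)\ne\emptyset\}.\tag{1}$$
Our main result is that $s_\Delta(n)$ is sublinear only in the totally unimodular case $\Delta=1$. For $n\ge2$,
$$\begin{aligned}
s_1(n)&=1,\\
\lfloor (n-4)/5\rfloor\le s_2(n)&\le\lfloor n/2\rfloor,\\
\lfloor (n-1)/2\rfloor\le s_\Delta(n)&\le\lfloor n/2\rfloor\qquad(3\le\Delta\le8),\\
s_\Delta(n)&=\lfloor n/2\rfloor\qquad(\Delta\ge9).
\end{aligned}\tag{2}$$
The third line is exact for odd $n$. We do not determine the leading constant for $\Delta=2$.

A very small change causes the jump between the first two lines. We construct a totally unimodular system whose relaxation is strictly feasible once its linear equations are eliminated. Requiring two variables to be equal makes the singularity degree linear in $n$ and the best Hölder exponent exponentially small.

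We also treat a second standard departure from total unimodularity, from bipartite to general perfect matchings. For a matching covered graph with $\beta$ bricks, the degree is at most $\max\{1,\beta-1\}$. For every $\beta\ge2$, equality holds for a graph with $10\beta$ vertices and maximum degree six.

The constructions are chains of blocks of constant size. A quadratic identity eliminates one block at a time. To show that these steps cannot be combined, we build almost feasible Gram vectors whose displacement is squared from each block to the next.

**Relation to prior work.** The closest work is [6]; we use its upper bound and its reduced formulation. Our proof for $\Delta=1$ combines the affine-hull argument of Tunçel [12] with the linear-programming certificate that Hu used for the Shor relaxation [7]. Matrices with $\Delta\le2$ retain important properties of totally unimodular matrices; for example, their integer programs are solvable in strongly polynomial time [1]. By (2), bounded singularity degree is not among these properties. Our example modifies a graphic configuration by one relation, a known source of such matrices [8].

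Repeated squaring goes back to Sturm's example [10, Example 2]. Tanigawa [11] obtained linear singularity degree for matrix completion on graphs of treewidth three. The alternation of perpendicular directions in Section 4 is analogous to that in the Leonardo frameworks of rigidity theory; see [4]. These examples do not address the subdeterminants of binary formulations. Section 5 uses Tutte's reduction from factors to matchings [13] and the dimension formula of Edmonds, Lovász and Pulleyblank [3].

**Organization.** Section 2 collects the facial-reduction tools. Section 3 treats $\Delta=1$ and $\Delta=2$. Section 4 attains the rank–nullity bound with bounded subdeterminants and proves (2). Section 5 treats perfect matchings.

## 2 Facial reduction and error bounds

### 2.1 Notation

We assume throughout that $P:=P(A,b)$ is nonempty, and we write $\mathcal R:=\mathcal R(A,b)$ and $m:=\operatorname{rank}(A)$. Let $L$ be the affine space defined by the equations of $\mathcal R$, including $Y_{00}=1$. Thus $\mathcal R=L\cap\mathbb S^{n+1}_+$. The symbol $\circ$ denotes the entrywise product, and $\dim P$ is the dimension of the affine hull $\operatorname{aff}P$. A *literal* is a variable $x_i$ or its complement $\bar x_i:=1-x_i$.

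For a real number $t$, put $\varphi(t):=t^2-t$. For a vector $u$ in a Euclidean space with a distinguished unit vector $u_0$, put
$$\varphi(u):=\|u\|^2-\langle u_0,u\rangle .$$
The zeros of this function form the sphere with diameter $[0,u_0]$. Note that $\varphi(1-t)=\varphi(t)$ and $\varphi(u_0-u)=\varphi(u)$.

### 2.2 Facial reduction in polynomial form

Let $F$ be a face of $\mathbb S^{n+1}_+$ containing $\mathcal R$. A *facial-reduction step* replaces $F$ by $F\cap W^\perp$, where $W\in L^\perp$ is nonnegative and not identically zero on $F$. The *singularity degree* $\operatorname{sd}(\mathcal R)$ is the least number of steps leading from $\mathbb S^{n+1}_+$ to the minimal face containing $\mathcal R$.

For an affine subspace $U\subseteq\mathbb R^n$, let $F_U$ be the face of positive semidefinite matrices with range in $\operatorname{span}\{(1,x):x\in U\}$. Let $d(A,b)$ be the least number of steps needed when one starts from $F_U$ with $U=\{x:Ax=b\}$. This is the singularity degree of the reduced formulation in [6].

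Hu proved [6, Lemma 3.1, Proposition 1, Theorem 5.1] that
$$\operatorname{sd}(\mathcal R)=\max\{1,d(A,b)\}\le\min\{m,n-m\}\qquad(0<m<n).\tag{3}$$
The degree is zero for $m=0$ and one for $m=n$ [6, Section 5.3].

For $\mu\in\mathbb R^n$, define $g_\mu(x):=\sum_i\mu_i\varphi(x_i)$.

**Lemma 2.1.** *Let $U\subseteq\{x:Ax=b\}$ be affine, with $\mathcal R\subseteq F_U$.*

1. *The steps on $F_U$ are exactly the replacements of $U$ by $\{x\in U:g_\mu(x)=0\}$, where $g_\mu$ is nonnegative and not identically zero on $U$.*
2. *If $U=\operatorname{aff}P$, then $F_U$ is the minimal face.*
3. *We have $d(A,b)\le n-m-\dim P$.*

*Proof.* In an element of $L^\perp$, the multiplier of $Y_{00}=1$ is zero. The equations $(-b\ \ A)Y=0$ hold on all of $F_U$. Hence the elements of $L^\perp$ act on $F_U$ as the functionals $\sum_i\mu_i(Y_{ii}-Y_{0i})$. The corresponding quadratic form is the homogenization of $g_\mu$. It is positive semidefinite on $\operatorname{span}\{(1,x):x\in U\}$ exactly when $g_\mu\ge0$ on $U$. In that case its kernel contains $(1,x)$ for every $x\in P$, so the kernel is spanned by its vectors of the form $(1,x)$. This proves part 1.

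The average of the matrices $(1,x)(1,x)^T$ over $x\in P$ is feasible and lies in the relative interior of $F_{\operatorname{aff}P}$. This proves part 2. Each step lowers $\dim U$ and preserves $P\subseteq U$, which gives part 3. ∎

### 2.3 Lower bounds from almost feasible vectors

The *Hölder exponent* $\gamma(A,b)$ is the supremum of all $\gamma\in(0,1]$ for which
$$\operatorname{dist}(Y,\mathcal R)=O\big(\operatorname{dist}(Y,L)^\gamma\big)$$
holds uniformly on each bounded subset of $\mathbb S^{n+1}_+$. Sturm's error bound [10], in the form given in [2, Theorem 4.5.1], implies
$$\gamma(A,b)\ge2^{-\operatorname{sd}(\mathcal R)}.\tag{4}$$

**Lemma 2.2.** *Let $c_0+\sum_ic_ix_i$ be an affine function that vanishes on some subspace $U$ reached by facial reduction. Let $u_0$ be a unit vector. Suppose that, as $\tau\downarrow0$, there are bounded vectors $u_1(\tau),\dots,u_n(\tau)$ such that*

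1. *all $\varphi(u_i)$ and all $\sum_iA_{li}u_i-b_lu_0$ are $O(\tau^{2^k})$;*
2. *$\big|\langle\sum_{i=0}^nc_iu_i,\,u_h\rangle\big|\ge\kappa\tau$ for a fixed $h\in\{0,\dots,n\}$ and a fixed $\kappa>0$.*

*Then $\gamma(A,b)\le2^{-k}$ and $\operatorname{sd}(\mathcal R)\ge k$.*

*Proof.* The Gram matrix $Y$ of $u_0,\dots,u_n$ is bounded and positive semidefinite. Condition 1 gives $\operatorname{dist}(Y,L)=O(\tau^{2^k})$. Every matrix in $\mathcal R\subseteq F_U$ annihilates $c=(c_0,\dots,c_n)$, whereas $\|Yc\|\ge\kappa\tau$. Hence $\operatorname{dist}(Y,\mathcal R)\ge\kappa\tau/\|c\|$. This proves the first claim, and (4) gives the second. ∎

## 3 Totally unimodular systems and one additional equation

We first show that total unimodularity bounds the singularity degree by one. We then show that a single equation $x_1=x_2$ can destroy this bound.

### 3.1 The totally unimodular case

**Proposition 3.1.** *If $A$ is totally unimodular and $P\neq\emptyset$, then $\operatorname{sd}(\mathcal R)\le1$. If, in addition, $Ax=b$ has a solution in $(0,1)^n$, then $d(A,b)=0$.*

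*Proof.* The vector $b$ is integral, so $Q:=\{x\in[0,1]^n:Ax=b\}$ is the convex hull of $P$ [5]. Let $\ell_1,\dots,\ell_s$ be the literals that vanish on $Q$. Then
$$\operatorname{aff}P=\{x:Ax=b,\ \ell_1=\dots=\ell_s=0\}.$$
If $s=0$, Lemma 2.1 gives $d(A,b)=0$. This covers the second assertion.

If $s>0$, linear-programming duality gives numbers $\alpha_j>0$ with $\sum_j\alpha_j\ell_j=0$ on $\{x:Ax=b\}$. On this space,
$$\sum_j\alpha_j\varphi(\ell_j)=\sum_j\alpha_j\ell_j^2 .$$
Thus one step reaches $\operatorname{aff}P$. The result follows from (3) and the two boundary cases. ∎

### 3.2 A network construction

Fix $k\ge1$. Consider the digraph with nodes $\mathsf s,\mathsf v,\mathsf w,\mathsf t$ and $\mathsf p_j,\mathsf q_j$ for $1\le j\le k$. Its first four arcs are
$$\mathsf{sv},\quad\mathsf{wt},\quad\mathsf{sw},\quad\mathsf{st}.$$
Each $j$ contributes five more arcs:
$$\begin{array}{llllll}
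\mathsf s\mathsf p_j,&\mathsf p_j\mathsf q_j,&\mathsf q_j\mathsf v,&\mathsf q_j\mathsf w,&\mathsf q_j\mathsf p_{j+1}&\quad(j\text{ odd}),\\
\mathsf p_j\mathsf t,&\mathsf q_j\mathsf p_j,&\mathsf w\mathsf q_j,&\mathsf v\mathsf q_j,&\mathsf p_{j+1}\mathsf q_j&\quad(j\text{ even}).
\end{array}$$
Here $\mathsf p_{k+1}$ means $\mathsf t$ if $k$ is odd and $\mathsf s$ if $k$ is even. There is one variable for each of the $5k+4$ arcs.

Let $T_k$ be the signed matrix of fundamental cycles with respect to a spanning tree. It is totally unimodular [9, Chapter 19]. Its kernel consists of the potential differences $x_{\mathsf{ab}}=\pi(\mathsf b)-\pi(\mathsf a)$.

Every arc points forward in the order
$$\mathsf s;\quad\text{odd }\mathsf p_j;\quad\text{odd }\mathsf q_j;\quad\mathsf v,\mathsf w;\quad\text{even }\mathsf q_j;\quad\text{even }\mathsf p_j;\quad\mathsf t.$$
A slowly increasing potential therefore gives a point of $\ker T_k$ in the open cube. By Proposition 3.1, $d(T_k,0)=0$.

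Let $A_k$ be obtained from $T_k$ by appending the equation $x_1=x_2$, that is, $x_{\mathsf{sv}}=x_{\mathsf{wt}}$. Expanding determinants along the new row shows that $\Delta(A_k)\le2$.

To parametrize $\ker A_k$, put $\pi(\mathsf s)=0$, $\pi(\mathsf v)=v$, and $\pi(\mathsf w)=w$. The new equation says that $\pi(\mathsf t)=v+w$. Write the potentials of $\mathsf p_j,\mathsf q_j$ as $p_j,q_j$ for odd $j$, and as $v+w-p_j$, $v+w-q_j$ for even $j$. The first four variables are then $v,v,w,v+w$. For either parity, the variables of block $j$ are
$$p_j,\qquad q_j-p_j,\qquad v-q_j,\qquad w-q_j,\qquad v+w-q_j-p_{j+1},\tag{5}$$
where $p_{k+1}:=0$. The parameters $v,w,p_1,q_1,\dots,p_k,q_k$ are free.

### 3.3 Exact singularity degree of the construction

In the next lemma the parameters are vectors. Give $\mathbb R^3$ the inner product $\langle u,u'\rangle=\frac13\sum_iu_iu_i'$, and set
$$u_0:=(1,1,1),\qquad v:=(1,0,0),\qquad w:=(0,1,0).$$
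Then $\varphi(v)=\varphi(w)=\varphi(v+w)=0$.

**Lemma 3.2.** *There is a constant $K$ with the following property. For every sufficiently small $p\in\mathbb R^3$ with $\varphi(p)=0$, there are $q,p'\in\mathbb R^3$ of norm at most $K\|p\|^2$ such that*
$$\varphi(q-p)=\varphi(v-q)=\varphi(w-q)=\varphi(v+w-q-p')=\varphi(p')=0 .$$

*Proof.* Put $z=(q,p')$, and let $\Phi(p,z)\in\mathbb R^5$ list the five displayed values. Then $\Phi(0,0)=0$.

The first three components do not involve $p'$. Their gradients in $q$ at the origin are $-u_0$, $u_0-2v$, and $u_0-2w$, which are independent. The gradients in $p'$ of the last two components are $u_0-2v-2w$ and $-u_0$, which are also independent. Hence $D_z\Phi(0,0)$ is onto.

Restrict $z$ to a five-dimensional subspace on which this derivative is bijective. The map $(p,z)\mapsto(p,\Phi(p,z))$ then has a Lipschitz local inverse. This inverse sends $(p,\Phi(p,0))$ to $(p,0)$. It sends $(p,0)$ to a point $(p,z)$ with $\Phi(p,z)=0$. Consequently, $\|z\|=O(\|\Phi(p,0)\|)$. The last four components of $\Phi(p,0)$ vanish, and the first is
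$$\varphi(-p)=2\|p\|^2-\varphi(p)=2\|p\|^2 .$$
This proves the lemma. ∎

**Theorem 3.3.** *For every $k\ge1$, the totally unimodular matrix $T_k$ has $5k+4$ columns and satisfies $d(T_k,0)=0$. The matrix $A_k$ obtained by appending $x_1=x_2$ satisfies*
$$\Delta(A_k)\le2,\qquad\operatorname{sd}(\mathcal R(A_k,0))=k,\qquad\gamma(A_k,0)=2^{-k}.$$

*Proof.* Only the last two equalities remain to be shown. For real numbers, $\varphi(a-q)-\varphi(a)=q^2-2aq+q$. Therefore
$$\begin{aligned}
&\varphi(p)+\varphi(q-p)+\big[\varphi(v-q)-\varphi(v)\big]+\big[\varphi(w-q)-\varphi(w)\big]\\
&\qquad-\big[\varphi(v+w-q)-\varphi(v+w)\big]\;=\;p^2+(q-p)^2+q^2 .
\end{aligned}\tag{6}$$
Take $(p,q)=(p_j,q_j)$. By (5), the left side has the form $g_\mu$ on any subspace where $p_{j+1}=0$. It gives a facial-reduction step that imposes $p_j=q_j=0$.

Applying these steps for $j=k,\dots,1$ leaves the plane parametrized by $(v,w)$. The choices $(0,0)$, $(1,0)$, and $(0,1)$ give binary solutions, so this plane is $\operatorname{aff}P$. Lemma 2.1 and (3) yield $\operatorname{sd}(\mathcal R(A_k,0))\le k$.

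For the lower bound, return to the vectors $u_0,v,w$. The vector $v-w$ is orthogonal to $u_0$, so it is tangent to the sphere $\varphi=0$ at the origin. Choose $p_1=\tau(v-w)+O(\tau^2)$ on this sphere. Apply Lemma 3.2 successively to obtain $q_j$ and $p_{j+1}$ from $p_j$, for $j=1,\dots,k$. Then $\|p_{k+1}\|=O(\tau^{2^k})$, and $\varphi$ vanishes on all the vectors in (5).

Now replace $p_{k+1}$ by zero. The resulting arc vectors satisfy the linear equations exactly. Only one value of $\varphi$ changes, and it changes by $O(\tau^{2^k})$. The variable $p_1$ vanishes on the plane reached above, whereas its vector satisfies
$$\langle p_1,v\rangle=\tau/3+O(\tau^2).$$
Lemma 2.2 and (4) complete the proof. ∎

## 4 Attainment of the rank–nullity bound with bounded subdeterminants

The preceding construction uses five variables per step. Allowing subdeterminants equal to three reduces this number to two, which is optimal by (3).

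### 4.1 A chain of midpoint equations

Fix $k\ge1$, and take variables $y$ and $p_j,q_j$ for $1\le j\le k$. Let $z_j$ stand for $y$ when $j$ is odd and for $0$ when $j$ is even. Put $\sigma_j:=(-1)^{j+1}$. Let $B_k$ be the $k\times(2k+1)$ matrix of the system
$$p_j+q_j-2z_j=\sigma_j(p_{j+1}-z_{j+1})\quad(1\le j<k),\qquad p_k+q_k-2z_k=0 .\tag{7}$$
The columns of the $q_j$ form an identity matrix, so $B_k$ has rank $k$.

**Lemma 4.1.** *Let $M=(N\ \ C)$. Suppose that the nonzero entries of each column of $N$ are either a single $\pm1$, or a $1$ and a $-1$ in consecutive rows. In the second case, call the two rows linked.*

*If a square submatrix of $M$ uses $h$ columns of $C$, then its determinant is $0$ or $\pm\det C'$. Here the rows of the $h\times h$ matrix $C'$ are obtained by summing these columns over $h$ disjoint intervals of linked rows. A single row counts as an interval, and the empty determinant is one.*

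*Proof.* Eliminate the columns of $N$ from the submatrix one at a time. A zero column makes the determinant zero. If a column has one nonzero entry, expand along it. If it has two, add one of the two rows to the other and then expand. At every stage, the rows are sums over disjoint intervals of linked rows, and the remaining columns of $N$ are zero or of the stated form. ∎

Multiply the rows of $B_k$ by the periodic signs $1,1,-1,-1,\dots$. All columns except that of $y$ then have the form required of $N$. The column of $y$ becomes
$$(-2,-1,2,1,-2,-1,2,1,\dots)^T,\tag{8}$$
except that its last entry is $0$ when $k$ is even. Its initial sums lie in $\{0,-1,-2,-3\}$. Every interval sum therefore has absolute value at most three, and Lemma 4.1 gives
$$\Delta(B_k)\le3 .$$

### 4.2 Exact singularity degree of the chain

We state the construction of almost feasible vectors in a form that also covers Section 5. In the Euclidean plane, let $u_0:=(1,0)$, and let $\Sigma$ be the circle $\varphi=0$. Put $\hat z_j:=(\frac12,\frac12)$ for odd $j$ and $\hat z_j:=(0,0)$ for even $j$. These points lie on $\Sigma$. The inward unit normals $\nu_j:=u_0-2\hat z_j$ satisfy $\nu_j\perp\nu_{j-1}$ and $\nu_0=u_0$.

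**Lemma 4.2.** *Let $\lambda_j\ne\lambda_j'$ be real numbers for $1\le j<k$. For small $\tau>0$, there are vectors $\alpha_j,\alpha'_j=O(\tau)$, $1\le j\le k$, such that $\hat z_j+\alpha_j$ and $\hat z_j+\alpha'_j$ lie on $\Sigma$ and*
$$\alpha_j+\alpha'_j=\lambda_j\alpha_{j+1}+\lambda_j'\alpha'_{j+1}\quad(j<k),\qquad\alpha_k+\alpha'_k=2\tau^{2^k}\nu_k .$$
*Moreover, $|\langle\alpha_1-\alpha'_1,u_0\rangle|\ge\kappa\tau$ for a constant $\kappa>0$.*

*Proof.* We work downward from $j=k$. Suppose that the prescribed value of $\alpha_j+\alpha'_j$ is $2\delta$, where
$$\delta=c^2\tau^{2^j}(\nu_j+o(1))\tag{9}$$
for a constant $c>0$. This holds for $j=k$. The midpoint $M:=\hat z_j+\delta$ satisfies
$$\varphi(M)=\|\delta\|^2-\langle\nu_j,\delta\rangle=-c^2\tau^{2^j}(1+o(1))<0 .$$

Let $\theta$ be a unit vector orthogonal to $u_0-2M=\nu_j+o(1)$. Then $\theta=\pm\nu_{j-1}+o(1)$, and we may choose either sign. Since $\varphi(M+s\theta)=\varphi(M)+s^2$, the vectors
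$$\alpha_j:=\delta+\sqrt{-\varphi(M)}\,\theta,\qquad\alpha'_j:=\delta-\sqrt{-\varphi(M)}\,\theta$$
give points of $\Sigma$ and have the prescribed sum.

If $j>1$, then
$$\lambda_{j-1}\alpha_j+\lambda_{j-1}'\alpha'_j=(\lambda_{j-1}-\lambda_{j-1}')\,c\,\tau^{2^{j-1}}(\theta+o(1)).$$
The appropriate sign of $\theta$ gives (9) for $j-1$, with a new constant. For $j=1$, we obtain $\alpha_1-\alpha'_1=\pm2c\tau u_0+o(\tau)$. ∎

**Theorem 4.3.** *Let $1\le m\le n-2$ and $k:=\min\{m,n-m-1\}$. There is an integer $m\times n$ matrix $A$ of rank $m$ such that*
$$\Delta(A)\le3,\qquad\operatorname{sd}(\mathcal R(A,0))=k,\qquad\gamma(A,0)=2^{-k}.$$
*Deleting one column of $A$ leaves a totally unimodular matrix.*

*Proof.* Start with $B_k$. Add $m-k$ variables, each with its own equation $x_i=0$, and add $n-m-k-1$ unconstrained variables. The resulting matrix has the required size and rank. The claims about subdeterminants follow from Section 4.1.

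On any subspace where $p_j+q_j=2z_j$, we have
$$\varphi(p_j)+\varphi(q_j)-2\varphi(z_j)=\tfrac12(p_j-q_j)^2 .\tag{10}$$
This gives a step that imposes $p_j=q_j=z_j$. If $j>1$, the right side of equation $j-1$ in (7) then vanishes. Thus $k$ steps, taken in the order $j=k,\dots,1$, leave only $y$ and the unconstrained variables free. The remaining subspace is $\operatorname{aff}P$, so the degree is at most $k$.

For the lower bound, apply Lemma 4.2 with $\lambda_j=\sigma_j$ and $\lambda_j'=0$. Assign the vectors $\hat z_1$, $\hat z_j+\alpha_j$, and $\hat z_j+\alpha'_j$ to $y$, $p_j$, and $q_j$, respectively. Assign zero to the added variables. All these vectors lie on $\Sigma$. Only the last equation of (7) is violated, with error $2\tau^{2^k}$. Now apply Lemma 2.2 to the function $p_1-q_1$ with $h=0$, and use (4). ∎

### 4.3 Attainment for every rank

Theorem 4.3 attains (3) when $2m<n$, and falls one short otherwise. To close this gap, we attach a four-variable version of Hu's Vandermonde system to the chain.

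Add variables $w,q_0,q_{-1}$ and the equations
$$q_{-1}-w-3y=0,\qquad q_0-3w-p_1=0\tag{11}$$
to (7). Denote the resulting matrix by $B_k'$. For $k=0$, use only (11), with $y$ in place of $p_1$. In all cases, $B_k'$ has $2k+4$ columns and rank $k+2$.

**Proposition 4.4.** *For every $k\ge0$, we have $\Delta(B_k')\le9$ and $\operatorname{sd}(\mathcal R(B_k',0))=k+2$.*

*Proof.* Place the rows (11) above the signed rows of $B_k$. Apply Lemma 4.1, with $C$ consisting of the columns of $w$ and $y$. The first row is linked to no other row. By (8), every interval sum has one of the forms
$$(-1,-3),\qquad(-3,-\eta)\ \text{ with }0\le\eta\le3,\qquad(0,\eta')\ \text{ with }|\eta'|\le3 .$$
The second form comes from intervals that start at the second row, so it occurs at most once among disjoint intervals. All the resulting determinants have absolute value at most nine.

Let $U:=\ker B_k'$. Define $t\in U$ by
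$$y=1,\qquad w=-1,\qquad q_{-1}=2,\qquad q_0=-2,\qquad p_j=q_j=z_j\quad(j\ge1).$$
Then $t\circ t$ also belongs to $U$.

Suppose that $g_\mu\ge0$ on $U$. Since $g_\mu(0)=0$, its linear part vanishes on $U$, and the form $\sum_i\mu_ix_i^2$ is positive semidefinite there. This form vanishes at $t$, because $t\circ t\in U$. Hence $t$ lies in its kernel, and
$$\mu\perp x,\qquad\mu\perp t\circ x\qquad\text{for all }x\in U.\tag{12}$$

Suppose first that $k=0$. Then $U$ is spanned by $t$ and $t\circ t$. By (12), no first step removes $t$. The four entries of $t$ are distinct and nonzero, so the sums $\sum_i\mu_it_i^l$, $l=1,\dots,4$, can be prescribed freely. The values $(0,0,0,1)$ reduce $U$ to the line through $t$. The values $(0,1,0,0)$ then reduce this line to $\{0\}$. Thus $d(B_0',0)=2$.

Now let $k\ge1$. For $1\le j\le k$, the space $U$ contains the vector whose only nonzero entries are
$$p_j=1,\qquad q_j=-1,\qquad q_{j-1}=\pm1,$$
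with the last sign determined by (7) or (11). The vector $t$ has one value on $p_j$ and $q_j$, and a different value on $q_{j-1}$. Hence (12) gives $\mu_{q_{j-1}}=0$ and $\mu_{p_j}=\mu_{q_j}$. It follows that $\mu$ is supported on $y,w,q_{-1},p_k,q_k$.

On the hyperplane $U'\subset U$ where $p_k=q_k=z_k$, we therefore have
$$g_\mu=\mu'\varphi(y)+\mu_w\varphi(w)+\mu_{q_{-1}}\varphi(q_{-1}).$$
Here $\mu'=\mu_y+\mu_{p_k}+\mu_{q_k}$ for odd $k$, and $\mu'=\mu_y$ for even $k$. Applying (12) to $t$ and $t\circ t$ gives
$$\mu'+(-1)^l\mu_w+2^l\mu_{q_{-1}}=0\qquad(l=1,2,3).$$
All three coefficients vanish, so $g_\mu=0$ on $U'$.

Thus every first step leads to $U'$, and (10) shows that such a step exists. On $U'$, the system is that of $B_{k-1}'$, together with two copies of $y$ or of $0$. These copies supply no new polynomials $g_\mu$. Hence $d(B_k',0)=1+d(B_{k-1}',0)$. Induction and (3) finish the proof. ∎

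**Corollary 4.5.** *For all $0<m<n$, there is an integer $m\times n$ matrix $A$ of rank $m$ with $\Delta(A)\le9$ and*
$$\operatorname{sd}(\mathcal R(A,0))=\min\{m,n-m\}.$$
*If $2m<n$, one can take $\Delta(A)\le3$. Moreover, (2) holds for every $n\ge2$.*

*Proof.* Adding a variable together with the equation $x_i=0$ changes neither the reduced formulation nor a bound $\Delta\ge1$ on the subdeterminants.

If $2m<n$, use Theorem 4.3. If $2m\ge n$ and $n-m\ge2$, use Proposition 4.4 with $k=n-m-2$, and add $2m-n$ variables fixed at zero. If $n-m=1$, use $A=(I_m\ \ 0)$.

The upper bounds in (2) follow from Proposition 3.1 and (3), together with the boundary cases. The lower bounds follow from $A=I_n$, Theorems 3.3 and 4.3, and the first assertion, after adding fixed variables where needed. ∎

## 5 The sharp bound for perfect-matching equations

Let $A_G$ be the vertex–edge incidence matrix of a graph $G=(V,E)$. Then $P(A_G,\mathbf 1)$ is the set of perfect matchings of $G$. The graph is *matching covered* if it is connected, has an edge, and every edge lies in a perfect matching. For such a graph, let $\beta(G)$ be the number of bricks in its tight cut decomposition. The only fact about bricks that we need is the dimension formula [3]
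$$\dim P(A_G,\mathbf 1)=|E|-|V|+1-\beta(G).\tag{13}$$

### 5.1 A graph with a prescribed number of bricks

Fix $k\ge1$. Take variables $a,a',p_{k+1}$ and $y_j,p_j,q_j$ for $1\le j\le k$, and let $q_{k+1}$ be another name for $p_{k+1}$. Consider the equations
$$\begin{aligned}
a+a+\bar a'+\bar a'+\bar p_1+q_1&=3,\\
p_j+q_j+\bar y_j+\bar y_j+\bar p_{j+1}+q_{j+1}&=3\qquad(1\le j\le k).
\end{aligned}\tag{14}$$
They say that $2(a-a')=p_1-q_1$ and $p_j+q_j-2y_j=p_{j+1}-q_{j+1}$. Each equation has six literals, and each variable occurs exactly twice.

Following Tutte [13], we turn (14) into a graph $G_k$. For each equation, take a copy of $K_{6,3}$ with six *ports*, labeled by its literals, and three *slots*. Join the two ports of each variable by an edge if their literals are equal. Join them by a path of length two if their literals are complementary. Then $G_k$ is simple and connected, with $10(k+1)$ vertices, $22(k+1)$ edges, and maximum degree six.

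Write the value of the external edge at a port with literal $\ell_i$ as $1-\ell_i$. This accounts for the degree equations at the middle vertices of the paths. In each copy of $K_{6,3}$, the remaining degree equations are
$$\sum_{h=1}^3\xi_{ih}=\ell_i\quad(1\le i\le6),\qquad\sum_{i=1}^6\xi_{ih}=1\quad(1\le h\le3),\tag{15}$$
where $\xi_{ih}$ is the edge from port $i$ to slot $h$. These equations imply (14).

**Lemma 5.1.** *The graph $G_k$ is matching covered, and $\beta(G_k)=k+1$.*

*Proof.* Working downward from $j=k$ shows that the binary solutions of (14) are exactly those with $a=a'$ and $p_j=q_j=y_j$ for $j\le k$. Their affine hull has dimension $k+2$. Each of them extends to a perfect matching by assigning the three true ports of each equation to its slots in any order. Every literal takes both values, so every edge lies in a perfect matching.

In each equation, any of the first four ports can be true together with either of the last two. Exchanging the slots $h,h'$ of two such ports $i,i'$ changes $(\xi_{ih})$ by $\pm(e_i-e_{i'})(e_h-e_{h'})^T$. These differences span the ten-dimensional space of $6\times3$ matrices with zero row and column sums. Hence $\dim P=(k+2)+10(k+1)$, and (13) gives $\beta(G_k)=k+1$. ∎

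### 5.2 The sharp upper bound

**Theorem 5.2.** *Every matching covered graph $G$ satisfies*
$$\operatorname{sd}(\mathcal R(A_G,\mathbf 1))\le\max\{1,\beta(G)-1\}.$$
*For every $k\ge1$, the graph $G_k$ attains this bound, with singularity degree $k$ and Hölder exponent $2^{-k}$.*

*Proof.* If $G$ is bipartite, then $A_G$ is totally unimodular, and Proposition 3.1 applies. Otherwise $A_G$ has rank $|V|$. Lemma 2.1 and (13) then give $d(A_G,\mathbf 1)\le\beta(G)-1$, which proves the upper bound.

Now consider $G_k$. Each variable of (14), or its complement, is an edge variable. Hence (10), with $y_j$ in place of $z_j$, gives steps that impose $p_j=q_j$ for $j=k,\dots,1$.

Apply Lemma 4.2 with $\lambda_j=1$ and $\lambda_j'=-1$. Assign $\hat z_j$, $\hat z_j+\alpha_j$, and $\hat z_j+\alpha'_j$ to $y_j$, $p_j$, and $q_j$, and assign zero to $p_{k+1}$. Let $a,a'$ be the endpoints of a chord of $\Sigma$ with $a-a'=(\alpha_1-\alpha'_1)/2$. If a variable has vector $u$, give its complement the vector $u_0-u$. In each equation, the six literal vectors then lie on $\Sigma$ and satisfy
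$$\sum_i\ell_i=3u_0+O(\tau^{2^k}).$$

It remains to assign vectors to the edges $\xi_{ih}$. For small $\tau$,
$$\sum_i\|\ell_i\|\ge2\ge2\max_i\|\ell_i\|.$$
The numbers $\|\ell_i\|$ are therefore the side lengths of a closed, possibly degenerate, planar polygon. Choose $\zeta_i\in\mathbb C$ with $\sum_i\zeta_i=0$ and $|\zeta_i|^2=\frac29\|\ell_i\|^2$. Let $\omega$ be a primitive cube root of unity, and put
$$\xi_{ih}:=\big(\tfrac13\ell_i,\ \omega^h\zeta_i\big)\in\mathbb R^2\oplus\mathbb C .$$

Then $\varphi(\xi_{ih})=\frac13\varphi(\ell_i)=0$. The first group of equations in (15) holds exactly, and the second holds up to $O(\tau^{2^k})$. Lemma 2.2, applied to $p_1-q_1$, shows that the degree is at least $k$ and the exponent is at most $2^{-k}$. Lemma 5.1, the upper bound, and (4) give equality in both. ∎

## 6 Conclusion

For equality-generated SDP–RLT relaxations of nonempty binary sets, a bound $\Delta$ on the subdeterminants limits the singularity degree independently of $n$ only when $\Delta=1$. The worst-case degree is already linear for $\Delta=2$. For $\Delta\ge3$, Hu's rank–nullity bound can be improved by at most one, and for $\Delta\ge9$ it cannot be improved at all. For matching covered graphs, the number of bricks gives a sharp bound of a different kind.

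Two questions remain open: the leading constant in $s_2(n)$, for which (2) gives the bounds $1/5$ and $1/2$, and the value of $s_\Delta(n)$ for even $n\ge4$ and $3\le\Delta\le8$.
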